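# The efficiency of monotone and redescending M-estimates of location and scale when no root may break down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler (1994) showed that certain nonmonotone simultaneous M-estimates of location and scale attain the largest possible uniform finite sample breakdown point. These estimates use an objective function to choose among the roots of the estimating equations. This paper determines how efficient the location estimate can be if every root must resist contamination. The $\psi$ function may be monotone or redescending with a single peak, the $\chi$ function is monotone in $|s|$, and the model is symmetric, smooth and strictly log-concave.

The supremum of the efficiency at asymptotic breakdown point $\varepsilon$ is an explicit function $e(\varepsilon)$, and it is approached by monotone estimates. The same function gives the answer for the uniform finite sample breakdown point, to within one observation, at data in general position in any dimension. At the normal model, $e(\frac12)\approx0.879$.

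Equations with a unique root approach the bound at $\varepsilon=\frac12$. At the normal model they also attain its efficiency loss asymptotically as $\varepsilon\to0$. If one may instead select a root of smallest scale, then the maximal breakdown point is compatible with efficiency arbitrarily close to 1.

*Key words and phrases.* Breakdown, efficiency, M-estimates, multiple roots, projection based statistics, redescending influence functions.

## 1. Introduction and summary

A simultaneous M-estimate of location and scale solves

$$E_P\,\psi\{(X-\mu)/\sigma\}=0,\qquad E_P\,\chi\{(X-\mu)/\sigma\}=0,\tag{1.1}$$

where $P$ is the empirical distribution. Tyler (1994) studied these estimates as ingredients of projection based multivariate statistics. He noted that smooth monotone choices of $\psi$ and $\chi$ tend to break down early. He then proved that two nonmonotone classes, the MLE-type and the S-type, contain estimates with the maximal uniform breakdown point. In both classes the estimate is one particular root of (1.1), and other roots may behave badly. His closing example, the Student $t$ likelihood, avoids this difficulty because the root is unique. At breakdown point $\frac12$, however, this example is the Cauchy estimate, whose normal efficiency is only about 0.60.

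The question considered here is how much better one can do, by any choice of $\psi$ and $\chi$ of the usual shapes, without relying on a choice among roots.

The closest earlier work concerns narrower classes. Huber [(1981), Section 6.6] gives the breakdown point of a given monotone pair, including his Proposal 2 [Huber (1964)]. Uniqueness and high breakdown for monotone pairs are studied by Scholz (1971) and Davies (1998), respectively. For the $t$ estimates, see Copas (1975), Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009). Hössjer (1992) finds that S-estimates with a monotone loss and breakdown point $\frac12$ have normal efficiency at most about 0.33. There $\psi=\chi'$, whereas here the two functions vary independently.

Other efficiency trade-offs are treated by Martin and Zamar (1993), for maximum bias, and by Roy, Basu, Ghosh and Basu (2026), for minimum divergence estimates. No comparable barrier exists for scale alone [Croux (1994)] or for location with an auxiliary scale [Yohai (1987)]. The bounds below do not apply to such estimates.

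Section 3 gives the exact trade-off when $\chi$ is monotone and $\psi$ has a single peak on the positive axis. Within this class, redescending gains nothing asymptotically, and at most one observation in finite samples. Section 4 constructs equations with a unique root. Table 1 shows the resulting values. Section 5 shows that, within the same class, selecting a root removes the bound altogether.

**Table 1.** *Normal efficiency of the location estimate at breakdown point $\varepsilon$ (suprema or limits, rounded)*

| $\varepsilon$ | 0.50 | 0.45 | 0.40 | 0.35 | 0.30 |
|---|---|---|---|---|---|
| Sharp bound $e(\varepsilon)$ (Section 3) | 0.879 | 0.936 | 0.972 | 0.991 | 0.999 |
| Examples with a unique root (Section 4) | 0.879 | 0.889 | 0.941 | 0.979 | 0.997 |
| Proposal 2 | 0.637 | 0.748 | 0.832 | 0.893 | 0.938 |

For fixed $\varepsilon<\frac12$, the optimum under uniqueness is only bracketed by the first two rows. Efficiency always refers to the univariate location estimate, and not to a multivariate statistic built from it.

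Definitions are given in Section 2. The upper bounds are proved in the Appendix.

## 2. Roots, breakdown and efficiency

Write $\Gamma=(\psi,\chi)$. A *root* at a distribution $P$ is a solution $(\mu,\sigma)\in\mathbb R\times(0,\infty)$ of (1.1). Throughout, a *pair* means a function $\Gamma$ satisfying the following condition.

**Condition M.** The functions $\psi$ and $\chi$ are bounded and continuous and have no common zero. Moreover:

(i) $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)<0<\chi(\infty)$.

(ii) $\psi$ is odd and nonnegative on $[0,\infty)$. For some $0<k\le\infty$, it is nondecreasing on $[0,k)$ and nonincreasing on $[k,\infty)$.

A pair is *monotone* if $\psi$ is nondecreasing, in which case $k$ is taken to be $\infty$. Put

$$b=-\chi(0)/\{\chi(\infty)-\chi(0)\}.$$

Call $\Gamma$ *stable* on a class of distributions if every member has a root, and all roots of all members lie in one compact subset of $\mathbb R\times(0,\infty)$.

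Let $\mathbf X$ consist of $n$ points of $\mathbb R^p$ in general position, so that no hyperplane contains more than $p$ of them. Consider the empirical distributions of $\mathbf a'\mathbf Z$, where $\|\mathbf a\|=1$ and $\mathbf Z$ is obtained by replacing $m$ points of $\mathbf X$. Define $\varepsilon^\circ(\mathbf X;\Gamma)$ to be the least $m/n$ for which $\Gamma$ is not stable on this class.

This is Tyler's uniform breakdown point $\varepsilon^{**}$ applied to all roots at once. Any equivariant choice of root has $\varepsilon^{**}\ge\varepsilon^\circ$. By Theorems 3.1 and 3.2 of Tyler (1994), the associated Stahel–Donoho and Maronna–Yohai statistics then have breakdown point at least $\varepsilon^\circ$. The largest possible value for such statistics is $\lfloor(n-p+1)/2\rfloor/n$ [Davies (1987)].

The asymptotic version $\varepsilon^\circ(F;\Gamma)$ is the supremum of those $\varepsilon<\frac12$ for which $\Gamma$ is stable on the class of all mixtures $(1-\varepsilon)F+\varepsilon Q$. The model $F$ is always assumed to satisfy the next condition.

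**Condition F.** $F$ has a positive, even, continuously differentiable density $f$. Its score $\ell=-f'/f$ is strictly increasing, and $I=E_F\ell^2(X)<\infty$.

For $\mu>0$,

$$E_F\psi\{(X-\mu)/\sigma\}=\int_0^\infty\psi(x/\sigma)\{f(\mu+x)-f(\mu-x)\}\,dx<0,$$

and the sign is reversed for $\mu<0$. Also, $E_F\chi(X/\sigma)$ decreases strictly from $\chi(\infty)$ to $\chi(0)$. Hence $F$ has exactly one root, $(0,\sigma_F)$. The efficiency of the location estimate is given by the usual expression

$$\operatorname{eff}(\Gamma)=\frac{[E_F\{\psi(X/\sigma_F)\ell(X)\}]^2}{I\,E_F\psi^2(X/\sigma_F)}.\tag{2.1}$$

The two kinds of contamination can be handled together. For a weakly compact family $\mathcal F$ of distributions, let

$$\mathcal N=\{(1-\varepsilon)H+\varepsilon Q:\ H\in\mathcal F,\ Q\text{ arbitrary}\},\qquad c=(1-\varepsilon)\sup_{H\in\mathcal F,\,x}H\{x\}.$$

In the asymptotic case, $\mathcal F=\{F\}$ and $c=0$. In the finite sample case, $\varepsilon=m/n$ and $\mathcal F$ consists of the empirical distributions of unit projections of $n-m$ points of $\mathbf X$. Then $c\le p/n$.

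**Lemma 2.1.** *If $\varepsilon+c<1-b$, there is a $\sigma_0>0$ such that $E_P\chi\{(X-\mu)/\sigma\}>0$ for all $P\in\mathcal N$, all $\mu$ and all $\sigma\le\sigma_0$.*

**Proof.** Otherwise there are counterexamples with $\sigma_j\to0$, $H_j\to H$ and $\mu_j\to\mu\in[-\infty,\infty]$. For fixed $L$, weak convergence gives $\limsup P_j(|X-\mu_j|\le L\sigma_j)\le\varepsilon+c$. The lower limit of the expectations is therefore at least $(\varepsilon+c)\chi(0)+(1-\varepsilon-c)\chi(L)$. This is positive for large $L$. □

## 3. The efficiency bound

### 3.1. Statement of the bound

Let $X\sim F$, $S=|X|$ and $U=\ell(S)$. For $0<\varepsilon\le\frac12$, define $\gamma$ and $q$ by

$$\gamma=\varepsilon/(1-\varepsilon),\qquad \Pr(S>q)=\varepsilon,$$

and put

$$e(\varepsilon)=1-\frac1I\min_{M\ge0}E\big[\{(\gamma M-U)_+^2+(U-M)_+^2\}\,1\{S>q\}\big].\tag{3.1}$$

The expectation is continuous in $(\varepsilon,M)$ and tends to infinity with $M$, locally uniformly in $\varepsilon$. Thus $e$ is continuous.

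**Theorem 3.1.** *Assume Conditions M and F. Let $\mathbf X$ be in general position, and let $2\le m\le(n-p-1)/2$. Then*

$$e\Big(\frac mn\Big)\le\sup\Big\{\operatorname{eff}(\Gamma):\ \varepsilon^\circ(\mathbf X;\Gamma)>\frac mn\Big\}\le e\Big(\frac{m-1}n\Big).$$

*The supremum over monotone pairs is exactly $e(m/n)$.*

The largest permitted $m$ corresponds to the maximal breakdown point $\lfloor(n-p+1)/2\rfloor/n$. If $n\to\infty$ and $p/n\to\alpha<1$, the best efficiency at that breakdown point therefore tends to $e\{(1-\alpha)/2\}$.

**Theorem 3.2.** *Assume Conditions M and F. For $0<\varepsilon\le\frac12$,*

$$\sup\{\operatorname{eff}(\Gamma):\ \varepsilon^\circ(F;\Gamma)\ge\varepsilon\}=e(\varepsilon).$$

*The supremum over monotone pairs is the same.*

In particular, $e(\frac12)=1-\operatorname{Var}(U\mid S>q)/(2I)$. This equals $31/32$ at the logistic model. At the normal model, with $q=\Phi^{-1}(\frac34)$, it is

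$$e(\tfrac12)=\tfrac12-2q\varphi(q)+8\varphi(q)^2=0.879\ldots.$$

The proofs of the upper bounds make the scale of a root tend to infinity, in one fixed projection in the case of Theorem 3.1. If the contaminated distributions have at most one root, the upper bounds consequently hold with the ordinary or uniform breakdown point in place of $\varepsilon^\circ$.

### 3.2. Monotone pairs which approach the bound

The expectation in (3.1) is continuously differentiable in $M$, and it is nonincreasing for $M\le\ell(q)/\gamma$. Fix a minimizer with $\gamma M\ge\ell(q)$, and put

$$R_+=(U-M)_+,\qquad R_-=(\gamma M-U)_+1\{S>q\}.$$

Both vanish when $S\le q$. Since the derivative is zero at $M$,

$$ER_+=\gamma ER_-.\tag{3.2}$$

Define an odd nondecreasing function by

$$\psi^*(s)=\begin{cases}\ell(s),&0\le s\le q,\\ \min[M,\max\{\gamma M,\ell(s)\}],&s>q.\end{cases}$$

Then $U=\psi^*(S)+R_+-R_-$, and (3.2) gives $E\{\psi^*(S)(R_+-R_-)\}=0$. Hence

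$$E\psi^*(S)^2=E\{U\psi^*(S)\}=Ie(\varepsilon).\tag{3.3}$$

Thus $\psi^*$, used with $\sigma_F=1$, gives the value $e(\varepsilon)$ in (2.1).

The following lemma is a uniform form of the sufficient part of Huber's (1981) breakdown calculation.

**Lemma 3.1.** *A monotone pair is stable on $\mathcal N$ if $\varepsilon+c<1-b$ and, for some $r>0$,*

$$(1-\varepsilon)\psi(r)>\varepsilon\psi(\infty),\qquad(1-\varepsilon)\chi(r)+\varepsilon\chi(\infty)<0.\tag{3.4}$$

**Proof.** Choose $\varepsilon_1>\varepsilon$ for which (3.4) still holds. By tightness, there is an $R$ with $P[-R,R]\ge1-\varepsilon_1$ for all $P\in\mathcal N$.

If $\mu\ge R+r\sigma$, the mean of $\psi$ is at most $-(1-\varepsilon_1)\psi(r)+\varepsilon_1\psi(\infty)<0$. It is likewise positive if $\mu\le-R-r\sigma$. If $|\mu|\le R+r\sigma$, the mean of $\chi$ is at most

$$(1-\varepsilon_1)\chi(r+2R/\sigma)+\varepsilon_1\chi(\infty),$$

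which is negative for all $\sigma\ge\sigma_1$, say. By Lemma 2.1, all roots lie in the trapezoid $|\mu|\le R+r\sigma$, $\sigma_0\le\sigma\le\sigma_1$. Each of the two means has opposite signs on one pair of opposite sides. The Poincaré–Miranda theorem therefore supplies a root. □

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Fix $\varepsilon$ and $0<r<q$. Let $\chi=-\gamma$ on $[0,r]$, and let it then rise linearly to the constant value 1. Since $\Pr(S>r)>\varepsilon$, the slope can be chosen so that $E_F\chi(X)=0$. Then $\sigma_F=1$ and $b=\varepsilon$.

Choose a continuous, odd, nondecreasing $\psi\le M$ with $\psi(r)\ge\gamma M$. Since $\psi^*(q+)=\gamma M$, this can be done so that $\psi\to\psi^*$ in $L^2(F)$ as $r\uparrow q$. The efficiencies then tend to $e(\varepsilon)$.

The inequalities (3.4) hold at every contamination level $\varepsilon_0<\varepsilon$. The remaining hypothesis of Lemma 3.1 is $\varepsilon_0+c<1-\varepsilon$. It is automatic when $c=0$, which gives the bound in Theorem 3.2. When $\varepsilon_0=m/n$ and $2m+p<n$, it holds for $\varepsilon$ slightly larger than $m/n$. Letting $\varepsilon\downarrow m/n$ gives the bound in Theorem 3.1. □

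## 4. Equations with a unique root

### 4.1. Breakdown points below one half

The first construction keeps Huber's function $\psi_h(s)=\max\{-h,\min(s,h)\}$. It replaces the scale equation of Proposal 2 by one close to a quantile equation.

**Theorem 4.1.** *Assume Condition F. Let $0<\varepsilon<\frac12$ and $q<h<q/\gamma$. For every $b>\varepsilon$ sufficiently close to $\varepsilon$, there is a monotone pair $\Gamma=(\psi_h,\chi)$ with $\sigma_F=1$ and the following properties.*

(a) *There is exactly one root at every distribution whose atoms all have mass less than $1-b$.*

(b) *$\varepsilon^\circ(F;\Gamma)\ge\varepsilon$. If $\varepsilon=m/n$ with $m\le(n-p-1)/2$, then also $\varepsilon^\circ(\mathbf X;\Gamma)>m/n$ for every $\mathbf X$ in general position.*

**Proof.** Fix $r\in(\gamma h,q)$. Take $b>\varepsilon$ so close to $\varepsilon$ that

$$hb/(1-b)\le r,\qquad \Pr(S>h)<b<\Pr(S>r).$$

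In particular, $b<\frac12$. Put

$$\chi=(1-\delta)\rho+\delta\psi_h^2/h^2-b,\qquad 0<\delta<b-\varepsilon.$$

Here $\rho$ is even, continuous and nondecreasing on $[0,\infty)$, with $\rho=0$ on $[0,r]$ and $\rho=1$ on $[h,\infty)$. For small $\delta$, it can be chosen so that $E_F\chi(X)=0$.

The inequalities (3.4) hold, so Lemma 3.1 gives (b). The same lemma, with $\mathcal F=\{P\}$ and no contamination, gives existence in (a).

Suppose $(\mu_1,\sigma_1)$ and $(\mu_2,\sigma_2)$ are roots at $P$. After relabeling and reflecting, assume $\Delta=\sigma_2-\sigma_1\ge0$ and $d=\mu_2-\mu_1\ge0$. Write

$$s_i=(X-\mu_i)/\sigma_i,\qquad y_i=\psi_h(s_i),\qquad W=\sigma_2y_2-\sigma_1y_1.$$

Then $EW=0$ and $W\le h\Delta$. The scale equation shows that the event $\mathcal A=\{|s_1|<h\}$ has probability at least $1-b$. On this event,

$$W=\max\{-d,\,-h\sigma_2-\sigma_1s_1\},\qquad -h\sigma_2-\sigma_1s_1<-h\Delta.$$

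If $d>h\Delta$, it follows that $EW<0$, a contradiction. Thus $W=-d$ on $\mathcal A$, and $0\le-(1-b)d+bh\Delta$. Hence $d\le r\Delta$.

This implies $|s_2|\le\max(r,|s_1|)$, and so $\rho(s_2)\le\rho(s_1)$. Comparing the two scale equations gives $Ey_2^2\ge Ey_1^2$.

Since $y_i$ is the point of $[-h,h]$ nearest to $s_i$,

$$(s_1-y_1)(y_2-y_1)\le0,\qquad(s_2-y_2)(y_1-y_2)\le0.$$

Multiplying by $\sigma_1$ and $\sigma_2$ and adding gives $(d+W)(y_2-y_1)\le0$. Since $Ey_1=Ey_2=0$, taking expectations yields

$$(\sigma_1+\sigma_2)E(y_2-y_1)^2+\Delta E(y_2^2-y_1^2)\le0.$$

Therefore $y_1=y_2$ almost surely, and $s_1=s_2$ almost surely on $\mathcal A$. By the condition on atoms, $s_1$ and $s_2$ agree at two distinct values of $X$. The roots coincide. □

At the normal model these examples are asymptotically optimal for small $\varepsilon$.

**Corollary 4.1.** *Let $F=\Phi$, and let $e_H(\varepsilon)$ be the efficiency of $\psi_h$ at $h=q/\gamma$, with $\sigma_F=1$. As $\varepsilon\to0$,*

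$$1-e(\varepsilon)\sim1-e_H(\varepsilon)\sim4\varphi(h)/h^3.$$

**Proof.** Let $D(t)=E(S-t)_+^2$, so that $D(t)\sim4\varphi(t)/t^3$ as $t\to\infty$. Theorems 3.2 and 4.1 give $e_H\le e$. Also, $1-e_H=\min_tE\{X-t\psi_h(X)\}^2\le D(h)$. With the minimizer $M\ge h$ of Section 3.2,

$$ER_-^2+D(M)=1-e\le1-e_H\le D(h).$$

Put $z=\min\{\gamma(M-h),1\}$. Then $ER_-^2\ge\frac23\varphi(q+1)z^3$. Since $q=o(h)$, it follows that eventually $z\le\exp(-h^2/7)$. Eventually $1/\gamma\le h$ as well, so $h(M-h)\to0$. Thus $D(M)/D(h)\to1$. □

### 4.2. Breakdown point one half

At $\varepsilon=\frac12$, requiring a unique root costs no further efficiency. The construction uses a $\psi$ function which redescends very slightly.

**Theorem 4.2.** *Assume Condition F. For every $\eta>0$, there is a pair satisfying Condition M with $\varepsilon^\circ(F;\Gamma)=\frac12$ and $\operatorname{eff}(\Gamma)>e(\frac12)-\eta$, which has exactly one root at every distribution whose atoms all have mass less than $\frac12$.*

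**Proof.** Let $\psi_0$ be continuously differentiable on $[0,1]$, with $\psi_0(0)=0$, $\psi_0(1)=1$ and $\psi_0'\ge\kappa>0$. Take $\delta=N^{-2}$, with $N\ge2$ so large that $\kappa\cos^2\delta>2\delta N$. Put $\alpha(s)=\delta(1-2s^{-N})$ and

$$\Gamma(s)=\begin{cases}(\psi_0(s)\cos\delta,\ -\sin\delta),&0\le s\le1,\\ (\cos\alpha(s),\ \sin\alpha(s)),&s\ge1.\end{cases}$$

Extend $\psi$ to be odd and $\chi$ to be even. Condition M holds. The curve $\Gamma$ lies on the boundary of the symmetric convex set

$$K=\{y\in\mathbb R^2:\ \|y\|\le1,\ |y_2|\le\sin\delta\}.$$

*Efficiency.* As $N\to\infty$, $\chi(s)/\sin\delta\to\operatorname{sign}(|s|-1)$ for $|s|\ne1$. Hence $\sigma_F\to q$. For $x\ge0$, $\psi(x/\sigma_F)$ converges boundedly to $\psi_0\{\min(x/q,1)\}$. By the choice of $\psi_0$, this limit can be made arbitrarily close to $\psi^*/M$ in $L^2(F)$. Now use (3.3).

*Compactness.* A sequence $(\mu_j,\sigma_j)$ leaving every compact set has a subsequence of one of two kinds:

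1. All residuals $(x-\mu_j)/\sigma_j$ have a common limit $s\in[-\infty,\infty]$.
2. $\sigma_j\to0$ and $\mu_j\to\mu\in\mathbb R$, so that the residual of every $x\ne\mu$ tends to $\pm\infty$.

In both cases the mean of $\Gamma$ under $F$ tends to a boundary point of $K$. Its mean under any $Q$ belongs to $K$. In the norm with unit ball $K$, such a sequence of roots at mixtures $(1-\varepsilon)F+\varepsilon Q_j$ would give $1-\varepsilon\le\varepsilon$. The breakdown assertion follows once existence is shown.

Now let the atoms of $P$ be smaller than $\frac12$, and put $P_u=(1-u)F+uP$. The roots of all $P_u$, $0\le u\le1$, also lie in a compact set. Indeed, in case 1 the mean of $\Gamma$ tends to $\Gamma(s)\ne0$. In case 2 the mean of $\chi$ has lower limit at least $(1-2P\{\mu\})\sin\delta>0$.

*Nonsingularity.* Let $s$ be the random residual at a root of $P_u$. A derivative of the left side of (1.1) in a nonzero direction has the form $E\{w(s)\Gamma'(s)\}$, where $w$ is a nonzero affine function. It will be shown that

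$$E\{w(s)\Gamma'(s)\}\ne0,\tag{4.1}$$

where $\Gamma'(\pm1)$ may be any convex combinations of the one-sided derivatives.

If $w$ has a zero $s_0\in[-1,1]$, take $w(s)=s-s_0$. Then $w\chi'\ge0$, with strict inequality on $\{|s|>1\}$. That event has positive probability because $E\chi(s)=0$. So (4.1) holds.

Otherwise, after scaling and reflecting, $w(s)=1+\beta s$ with $0\le\beta<1$. For $t\ge1$, put $W_\pm(t)=(1\pm\beta t)\alpha'(t)$. The function $W_+$ decreases strictly to zero. The function $W_-$ decreases strictly while positive and never becomes positive again.

For $0\le\omega<\delta$, define $t_\pm>1$ by $\alpha(t_\pm)=\pm\omega$. At $\omega=0$, $W_+(t_+)\ge W_-(t_-)$. As $\omega\uparrow\delta$, these quantities tend to $0$ and $2\delta N(1-\beta)$, respectively. Hence, for some $\omega$,

$$W_+(t_+)=W_-(t_-)=\tau,\qquad0<\tau<2\delta N(1-\beta).$$

Define

$$T(s)=w(s)\{\psi'(s)\cos\omega+\chi'(s)\sin\omega\}+\tau\{\chi(s)\cos\omega-\psi(s)\sin\omega\}.$$

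For $t>1$, direct calculation gives

$$T(t)=\{\tau-W_+(t)\}\sin\{\alpha(t)-\omega\},\qquad T(-t)=\{\tau-W_-(t)\}\sin\{\alpha(t)+\omega\}.$$

In each product the two factors have the same sign, and they vanish only at $t_+$ or $t_-$, respectively. For $|s|<1$,

$$T(s)\ge(1-\beta)\kappa\cos^2\delta-\tau>0.$$

The one-sided limits at $\pm1$ are also positive. Thus $T\ge0$, with only two zeros. The residual is not concentrated on two points, so $ET(s)>0$. Since $E\Gamma(s)=0$, this proves (4.1).

*Uniqueness.* Clarke's (1976) theorem states that a locally Lipschitz map is a local homeomorphism wherever its generalized Jacobian contains only nonsingular matrices. Apply it to

$$(u,\mu,\sigma)\mapsto\big(u,\ E_{P_u}\Gamma\{(X-\mu)/\sigma\}\big),$$

extended affinely in $u$. This map is locally Lipschitz because $(1+|s|)\|\Gamma'(s)\|$ is bounded. At a root, the contribution of the residuals other than $\pm1$ is strictly differentiable, by dominated convergence. Atoms at $\pm1$ contribute convex combinations of one-sided derivatives. So (4.1) verifies the hypothesis.

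Each root therefore has a unique local continuation in $u$. By compactness, the number of roots is finite and locally constant on $[0,1]$. It equals 1 at $u=0$, and hence at $u=1$. □

The compactness argument also shows why a shape restriction on $\psi$ is needed in Theorem 3.2. At the normal model, take $\psi_h$ with $h$ large, and add a narrow flat-topped spike reaching height $h$ near $|s|=\Phi^{-1}(\frac34)$. Let $\chi$ pass from $-1$ to $1$ on the top of the spike, with $\sigma_F=1$. The curve $\Gamma$ then lies on the boundary of a symmetric rectangle. No root can escape under contamination below $\frac12$, although the efficiency is arbitrarily close to 1.

## 5. Choosing among the roots

Borrowing the principle of the S-estimates [Rousseeuw and Yohai (1984)], one may keep only the roots with the smallest $\sigma$. The next result gives this rule the breakdown guarantee of Tyler's (1994) Theorem 4.1, with $b$ in place of his $1/a_\rho$. No relation between $\psi$ and $\chi$ is required.

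**Theorem 5.1.** *Assume Condition M. Suppose that $\chi$ is strictly increasing on $[0,\infty)$, that $\psi>0$ on $(0,\infty)$ and that $\psi(\infty)=0$. If $\varepsilon<\min(b,1-b-c)$, then every $P\in\mathcal N$ has a root of smallest scale, and all such roots lie in one compact subset of $\mathbb R\times(0,\infty)$.*

**Proof.** Choose $\varepsilon<\varepsilon_1<\min(b,1-b)$, and choose $R\ge1$ with $P[-R,R]\ge1-\varepsilon_1$ on $\mathcal N$. By Lemma 2.1 and strict monotonicity, the scale equation has a unique solution $\sigma_P(\mu)$, which is continuous in $\mu$.

The mean of $\chi$ is negative if all residuals from $[-R,R]$ are sufficiently small in absolute value. It is positive if they are all sufficiently large. Together with Lemma 2.1, this gives positive constants, independent of $P$, such that

$$c_1(1+|\mu|)\le\sigma_P(\mu)\le c_2(1+|\mu|).\tag{5.1}$$

Let $g(\mu)=E_P\psi\{(X-\mu)/\sigma_P(\mu)\}$, and take $\mu\ge2R$. By (5.1), the residuals from $[-R,R]$ lie in a fixed compact subset of $(-\infty,0)$. They contribute at most $-2d$ to $g(\mu)$, for a constant $d>0$. Other points below $\mu$ contribute nonpositively. For a sufficiently large constant $L$, the points above $L\mu$ contribute at most $d$. Hence

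$$g(\mu)\le-d+P(\mu,L\mu]\,\sup\psi.$$

Take an integer $J>\sup\psi/d$. The intervals corresponding to $\mu=2RL^j$, $0\le j<J$, are disjoint, so one of them has probability at most $1/J$. At that value of $\mu$, $g$ is negative. In the same way, $g$ is positive somewhere in $[-2RL^J,0]$.

There is thus a root with $|\mu|\le2RL^J$. The set of roots is closed, and (5.1) completes the proof. □

With $b=(n-p)/(2n)$, this rule has the maximal uniform breakdown point at data in general position. With $b=\frac12$, it has asymptotic breakdown point $\frac12$. For either choice, $\psi(x/\sigma_F)$ can equal $\ell(x)$ on an arbitrarily long interval before decreasing rapidly toward zero. The efficiency is then arbitrarily close to 1. Under Condition M, the asymptotic advantage of redescending over monotone pairs in this trade-off is therefore due entirely to the freedom to discard roots.

## APPENDIX

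**Proof of the upper bounds in Theorems 3.1 and 3.2.** Two lemmas are needed. The first shows that efficiency above $e(\varepsilon)$ forces a geometric inequality. Its projection argument is of the kind used for optimally bounded influence functions [Hampel, Ronchetti, Rousseeuw and Stahel (1986), Section 2.4]. The second shows that this inequality produces roots of arbitrarily large scale.

Write

$$G(s)=(\psi(s),-\chi(s))=-\Gamma(-s).$$

Inequalities between vectors are understood to hold in both coordinates.

**Lemma A.1.** *Let $0<\varepsilon\le\frac12$ and $\operatorname{eff}(\Gamma)>e(\varepsilon)$. Then there are $0<s_0<k$, finite $t_1,t_2\ge s_0$ and $\lambda\in[0,1]$ such that*

$$\frac{\varepsilon}{1-\varepsilon}\{\lambda\Gamma(t_1)+(1-\lambda)\Gamma(t_2)\}>G(s_0).\tag{A.1}$$

*For a monotone pair, one can take $t_1=t_2$.*

**Proof.** Rescale the argument of $\Gamma$ so that $\sigma_F=1$. Choose $\varepsilon'<\varepsilon$ with $\operatorname{eff}(\Gamma)>e(\varepsilon')$. In this proof, $\gamma$, $q$, $M$, $R_\pm$ and $\psi^*$ refer to $\varepsilon'$. Define

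$$(A,B)=E[\Gamma\{\max(S,k)\}\mid S>q].$$

The main step is to show that

$$q<k\quad\text{and}\quad\gamma A>\psi(q).\tag{A.2}$$

Suppose (A.2) fails. By (3.2), $\gamma M<\sup\ell$, so $q_1=\ell^{-1}(\gamma M)\ge q$ is defined. The variable $R_-$ vanishes unless $q<S<q_1$, and $R_+$ vanishes unless $S>q_1$. By Condition M, $\psi\ge\min\{\psi(q),\psi(q_1)\}$ on $[q,q_1]$.

*Case 1* [$k\le q$ or $\psi(q_1)<\psi(q)$]. Here $\psi\ge\psi(q_1)$ on $[q,q_1]$, and $\psi\le\psi(q_1)$ beyond $q_1$. By (3.2),

$$E\{\psi(S)R_+\}\le\psi(q_1)ER_+\le\psi(q_1)ER_-\le E\{\psi(S)R_-\}.$$

*Case 2* [$q<k$ and $\psi(q_1)\ge\psi(q)$]. Now $\gamma A\le\psi(q)$. The function $\psi\{\max(s,k)\}$ is nonincreasing and dominates $\psi(s)$, whereas $R_+$ is nondecreasing in $S$. Chebyshev's covariance inequality, applied conditionally on $S>q$, gives

$$E\{\psi(S)R_+\}\le A\,ER_+=\gamma A\,ER_-\le\psi(q)ER_-\le E\{\psi(S)R_-\}.$$

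In both cases, $0\le E\{\psi(S)U\}\le E\{\psi(S)\psi^*(S)\}$. The Cauchy–Schwarz inequality and (3.3) then give $\operatorname{eff}(\Gamma)\le e(\varepsilon')$. This contradiction proves (A.2).

Next, $E\chi(S)=0$ and the monotonicity of $\chi$ give

$$\gamma B\ge\gamma E\{\chi(S)\mid S>q\}=-E\{\chi(S)\mid S\le q\}\ge-\chi(q).$$

Moreover, $B>0$, since $\chi$ is not constant. As $\varepsilon/(1-\varepsilon)>\gamma$, it follows that

$$\frac{\varepsilon}{1-\varepsilon}(A,B)>G(q).$$

The point $(A,B)$ belongs to the convex hull of the compact arc $\Gamma([k,\infty])$. Increase $B$ until the point is on the boundary of this hull. It is then a convex combination of two points of the arc. Because the inequalities are strict, an infinite argument can be replaced by a large finite one. This proves (A.1) with $s_0=q$. When $k=\infty$, the arc is a single point. □

**Lemma A.2.** *Suppose (A.1) holds with $0<\varepsilon<\frac12$, $0<s_0<k$ and finite $t_1,t_2\ge s_0$. Let $H$ be any distribution. For every sufficiently large $\sigma$, there are $\mu,y_1,y_2$ such that $(\mu,\sigma)$ is a root at*

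$$(1-\varepsilon)H+\varepsilon\{\lambda\delta_{y_1}+(1-\lambda)\delta_{y_2}\}.$$

**Proof.** Close the curve $G(s)$, $-\infty\le s\le\infty$, by the horizontal segment joining its endpoints. This segment has height $-\chi(\infty)$. Call the closed curve $C$.

By Condition M, $C$ avoids the origin. One half of it joins a point above the origin to a point below the origin within the closed right half-plane. The other half is the mirror image. Hence $C$ has winding number $\pm1$ about the origin.

Let $s_*$ minimize $\psi$ on the compact interval $\{s\ge0:\chi(s)=0\}$, so that $\psi(s_*)>0$. With $\gamma=\varepsilon/(1-\varepsilon)<1$, define

$$t_i(u)=(1-u)t_i+us_*,\qquad Y(u)=\gamma[\lambda\Gamma\{t_1(u)\}+(1-\lambda)\Gamma\{t_2(u)\}],\qquad0\le u\le1.$$

This path has three properties.

(i) *The winding number of $C$ about $Y(0)$ is zero.* If $\psi(s)>\psi(s_0)$, then $s>s_0$, and so $G(s)$ has height at most $-\chi(s_0)$. The closing segment is no higher. By (A.1), the upward vertical ray from $Y(0)$ misses $C$.

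(ii) *The winding number about $Y(1)=(\gamma\psi(s_*),0)$ is $\pm1$.* The curve meets the horizontal axis only at distance at least $\psi(s_*)$ from the origin. It therefore misses the segment from the origin to $Y(1)$.

(iii) *The path misses the closing segment.* Its height is at least $\gamma\min\{0,\chi(s_0)\}$. This exceeds $-\chi(\infty)$, because (A.1) implies $-\chi(s_0)<\chi(\infty)$.

Now put $G_\sigma(s)=-E_H\Gamma(X/\sigma-s)$. This curve has the same endpoints as $G$. Since $\Gamma$ is bounded and uniformly continuous, $G_\sigma\to G$ uniformly as $\sigma\to\infty$. Thus, for large $\sigma$, (i) and (ii) remain true when $G$ is replaced by $G_\sigma$.

The path $Y$ must then meet the new closed curve. By (iii), $Y(u)=G_\sigma(s)$ for some $u$ and some finite $s$. This equality is (1.1) with $\mu=\sigma s$ and $y_i=\sigma\{s+t_i(u)\}$. □

For Theorem 3.2, suppose $\operatorname{eff}(\Gamma)>e(\varepsilon)$. The same inequality holds at some $\varepsilon'<\varepsilon$. Applying the two lemmas at $\varepsilon'$, with $H=F$, gives $\varepsilon^\circ(F;\Gamma)\le\varepsilon'<\varepsilon$.

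For Theorem 3.1, fix a unit vector $\mathbf a$. Let $H$ be the empirical distribution of the projections of $n-m$ points of $\mathbf X$. Any projected replacement value $y$ is realized by the point $y\mathbf a$.

Suppose first that $\Gamma$ is monotone and $\operatorname{eff}(\Gamma)>e(m/n)$. Then (A.1) holds at $\varepsilon=m/n$ with $\lambda=1$. By Lemma A.2, $m$ identical replacements produce roots of arbitrarily large scale.

For a general pair, suppose $\operatorname{eff}(\Gamma)>e\{(m-1)/n\}$. Lemma A.1 gives

$$(m-1)\{\lambda\Gamma(t_1)+(1-\lambda)\Gamma(t_2)\}>(n-m+1)G(s_0).$$

Put $m_1=\lceil\lambda(m-1)\rceil$, $m_2=m-m_1$ and $\theta=m_1-\lambda(m-1)\in[0,1)$. Since $t_i\ge s_0$, one has $\Gamma(t_i)\ge-G(s_0)$. Adding $\theta\Gamma(t_1)+(1-\theta)\Gamma(t_2)\ge-G(s_0)$ to the last display yields

$$m_1\Gamma(t_1)+m_2\Gamma(t_2)>(n-m)G(s_0).$$

This is (A.1) at $\varepsilon=m/n$ with weight $m_1/m$. By Lemma A.2, two groups of $m_1$ and $m_2$ replacements produce roots of arbitrarily large scale. In either case, $\varepsilon^\circ(\mathbf X;\Gamma)\le m/n$. □
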